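# Stability and Accuracy of the Stochastic Gradient Thermostat

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic gradient Nosé–Hoover thermostat (SGNHT) is an underdamped Langevin sampler that learns its friction from its own trajectory. Its existing error bounds assume that the iterates have bounded moments and that a Poisson equation has a well-behaved solution. We decide whether these assumptions hold, using conditions on the target density and the gradient noise only. For the symmetric splitting integrator they hold, uniformly in the step size, for both scalar and multivariate thermostats. This gives unconditional bounds on the bias and the mean squared error. For the original Euler integrator they fail, since the chain diverges almost surely at every step size. We also show that the splitting chain has a unique invariant distribution but is not geometrically ergodic: its mixing coefficient after $k$ steps is $\exp\{-\Theta(\log^2k)\}$.

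## 1 Introduction

Langevin algorithms are a standard way to estimate expectations under a density $\pi\propto e^{-V}$. With large data sets, $\nabla V$ is replaced by a mini-batch estimate, whose error heats the system by an unknown amount. SGNHT (Jones and Leimkuhler 2011; Ding et al. 2014), also called adaptive Langevin dynamics, compensates by feedback. It raises the friction when the kinetic energy is too high and lowers it otherwise. The multivariate version (Gan et al. 2015; Li et al. 2016) does so for each coordinate separately.

However, it has not been known whether this algorithm is stable. The friction can become negative, and then the momentum grows exponentially. The drift is not globally Lipschitz even for a Gaussian target. Chen, Ding, and Carin (2015) and Li et al. (2016) derived error bounds by assuming moment bounds for the iterates and growth bounds for a Poisson equation, and left the verification open.

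In this article we settle this question for the Euler and splitting integrators studied by Li et al. We build on the approach of Qiu and Wang (2020) to Langevin-based approximate gradients. They correct an energy function by a step-size-dependent term, deduce moment bounds for the explicit chain, and convert these into error bounds through the Poisson equation. The thermostat is a natural target for this approach, because it updates a parameter, the friction, by an approximate gradient read from a persistent Langevin chain. The new difficulty is that this parameter determines whether the chain dissipates energy at all. Our contributions are the following.

- For the splitting integrator we bound all moments, uniformly in time and in the step size.
- We prove the required estimates for the Poisson equation and obtain bounds on the bias and the mean squared error. The bias is of second order whenever the thermostat can represent the covariance of the gradient noise.
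- We determine the order of the mixing rate, which is faster than every polynomial and slower than every stretched exponential.
- We show that the Euler integrator has no invariant probability distribution.

**Notation:** We write $|\cdot|$ for the Euclidean and operator norms, $\|X\|_l=(\mathbb E|X|^l)^{1/l}$, and $x_\pm=\max(\pm x,0)$. The space $\mathscr C^\infty_{poly}$ consists of smooth functions that, along with each derivative, grow at most polynomially. Total variation distance takes values in $[0,1]$. Positive constants $c$ and $C$ may change between occurrences.

## 2 Related Work

In continuous time the scalar thermostat is well understood. Herzog (2018) proved geometric ergodicity with an explicit Lyapunov function, and Leimkuhler, Sachs, and Stoltz (2020) proved exponential convergence in $L^2$. We borrow two ideas from Herzog: giving extra weight to negative friction, and comparing the momentum with an unstable linear process. His Lyapunov function grows exponentially, and the proof of Theorem 3 shows that no such function is integrable under the invariant distribution of the discrete chain.

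In discrete time, the closest results are the conditional bounds of Chen, Ding, and Carin (2015) and Li et al. (2016). Leimkuhler and Shang (2016) and Wei and Shang (2026) designed further splitting methods. Sekkat and Stoltz (2023) identified the leading mini-batch bias and its cancellation for constant covariance, assuming that the discrete chain has a unique invariant distribution. The form of our error bound is therefore anticipated by these works. What is new is that no property of the chain is assumed.

For constant friction, stability of discretizations is established in Mattingly, Stuart, and Higham (2002), Qiu and Wang (2020), and Chen et al. (2026), among others. Derivative estimates are given by Talay (2002) and Kopec (2015). These results rely on the friction being positive. The Poisson equation method for time averages is due to Mattingly, Stuart, and Tretyakov (2010).

## 3 The Stochastic Gradient Thermostat

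Split the coordinates of $\mathbb R^r$ into $m$ blocks of sizes $r_1,\dots,r_m$, and denote blocks by superscripts. SGNHT has $m=1$, and its multivariate version has $m=r$. Fix $D>0$. The underlying diffusion $W(t)=(\xi(t),\rho(t),\gamma(t))\in\mathbb R^{2r+m}$ solves

$$
\mathrm d\xi=\rho\,\mathrm dt,\quad
\mathrm d\rho^j=-\{(\nabla V(\xi))^j+\gamma^j\rho^j\}\mathrm dt+\sqrt{2D}\,\mathrm dB^j,\quad
\mathrm d\gamma^j=\Big(\frac{|\rho^j|^2}{r_j}-1\Big)\mathrm dt. \tag{1}
$$

Its invariant density is $\pi_W\propto\exp\{-V(\xi)-|\rho|^2/2-\sum_jr_j(\gamma^j-D)^2/2\}$.

Let $\delta$ be the step size and $g_k=\nabla V(\xi_k)$. The algorithm observes $g_k+e_k$, where $e_k$ is the gradient noise, and draws $\eta_k\sim N(0,I_r)$. Put $\zeta_k=\sqrt{2D\delta}\,\eta_k-\delta e_k$ and $a_k^j=e^{-\delta\gamma_k^j/2}$. From a deterministic $W_0$, the *splitting chain* $W_k=(\xi_k,\rho_k,\gamma_k)$ is

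$$
\rho_{k+1}^j=a_k^j\big(a_k^j\rho_k^j-\delta g_k^j+\zeta_k^j\big), \tag{2}
$$

$$
\xi_{k+1}=\xi_k+\delta\rho_{k+1},\qquad \gamma_{k+1}^j=\gamma_k^j+\delta\big(|\rho_{k+1}^j|^2/r_j-1\big). \tag{3}
$$

This is the ABOBA integrator of Li et al. (2016), recorded at the points where the gradient is evaluated. The *Euler chain* of Ding et al. (2014) keeps (3) and replaces (2) by $\rho_{k+1}^j=(1-\delta\gamma_k^j)\rho_k^j-\delta g_k^j+\zeta_k^j$.

**Assumption 1.** (a) $V\ge0$ and $V\in\mathscr C^\infty_{poly}$. (b) $|\nabla^2V|\le\nu$. (c) $|\nabla V(\xi)|\to\infty$ as $|\xi|\to\infty$.

No convexity is needed. The assumption implies $V(\xi)\ge|\xi|-C$. Indeed, the gradient flow from $\xi$ must enter the compact set $\{|\nabla V|\le1\}$, and until then $V$ falls by at least the distance travelled.

**Assumption 2.** Given the history $\mathcal F_k$ before iteration $k$, the variables $\eta_k\sim N(0,I_r)$ and $e_k$ are independent, the law of $e_k$ depends only on $\xi_k$, and $\mathbb E[e^{\langle x,e_k\rangle}\mid\mathcal F_k]\le e^{\sigma^2|x|^2/2}$ for all $x$.

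Thus $e_k$ is centered, and we denote its covariance by $\Sigma(\xi_k)$. We measure the size of a state $w=(\xi,\rho,\gamma)$ by

$$
S(w)=|w|+A(w),\qquad A(w)=\max\{1,e^{-\delta\gamma^1/2},\dots,e^{-\delta\gamma^m/2}\}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, there are $\delta_0,C,N>0$, depending only on $V$, $D$, $\sigma$ and the blocks, such that the splitting chain satisfies*

$$
\|S(W_k)\|_l\le e^{Cl}\Big\{1+\frac{S(W_0)^N}{1+k\delta}\Big\}\qquad\text{for all }\delta\le\delta_0,\ l\ge2,\ k\ge0.
$$

Next we estimate $\bar\varphi=\int\varphi\,\mathrm d\pi$ by $\hat\varphi=K^{-1}\sum_{k=0}^{K-1}\varphi(\xi_k)$. The part of the noise covariance that the thermostat cannot represent is measured by

$$
\varsigma=\min_{s_1,\dots,s_m}\ \sup_\xi\big|\Sigma(\xi)-\mathrm{diag}(s_1I_{r_1},\dots,s_mI_{r_m})\big|.
$$

**Theorem 2.** *In the setting of Theorem 1, let $\varphi\in\mathscr C^\infty_{poly}(\mathbb R^r)$. Then for all $\delta\le\delta_0$ and $K\ge1$,*

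$$
|\mathbb E\hat\varphi-\bar\varphi|\le C\Big(\frac1{K\delta}+\varsigma\delta+\delta^2\Big),\qquad
\mathbb E(\hat\varphi-\bar\varphi)^2\le C\Big(\frac1{K\delta}+\varsigma^2\delta^2+\delta^4\Big).
$$

*The constant does not depend on $\delta$ or $K$, and depends on the noise only through $\sigma$.*

Theorem 1 and Lemma 5 in the appendix verify Assumption 1 of Chen, Ding, and Carin (2015) for this algorithm, with the function $1+|w|^2$. When $\varsigma=0$, the bias is of second order although the algorithm does not know the noise level.

## 4 Mixing and Divergence

To study invariant distributions, Chen, Ding, and Carin also assume geometric ergodicity. For the thermostat this property fails. Let $\mathsf P$ be the transition kernel of the splitting chain.

**Theorem 3.** *In the setting of Theorem 1, fix $\delta\le\delta_0$. Then $\mathsf P$ has a unique invariant distribution $\mu$. There are $c,C>0$, depending on $\delta$, such that $\|\mathsf P^k(w,\cdot)-\mu\|_{TV}\le Ce^{-c\log^2k}$ whenever $k\ge CS(w)^N$. Moreover, for all large $k$,*

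$$
e^{-C\log^2k}\le\beta(k):=\int\|\mathsf P^k(w,\cdot)-\mu\|_{TV}\,\mu(\mathrm dw)\le e^{-c\log^2k}.
$$

Geometric ergodicity would force $\beta(k)$ to decay exponentially (Nummelin and Tuominen 1982). The obstruction is a rare overshoot. With probability at least $e^{-Ct^2}$ the momentum stays tiny for $t$ steps, while the friction falls linearly. One further step then sends the friction to $e^{ct}$, from where it can fall by only $\delta$ per step.

The splitting chain survives an overshoot because a large friction suppresses the momentum. In the Euler chain a large friction amplifies it.

**Theorem 4.** *Under Assumptions 1 and 2, for every $\delta>0$ and every $W_0$, the Euler chain satisfies $|W_k|\to\infty$ almost surely. It has no invariant probability distribution, and for $\varphi(\xi)=|\xi|^2$ we have $\mathbb E\hat\varphi\to\infty$ as $K\to\infty$.*

The proof adapts a familiar argument for superlinear drifts (Mattingly, Stuart, and Higham 2002; Hutzenthaler, Jentzen, and Kloeden 2011). The theorem excludes error bounds that are uniform in $K$, even for Gaussian targets. It does not say that divergence occurs within a run of practical length.

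## 5 Application: Mini-Batch Bayesian Inference

Our assumptions can be read off from the model. Let $V(\xi)=\lambda|\xi|^2/2+\sum_i\ell_i(\xi)$ with $\lambda>0$. Estimate the gradient of the finite sum by independent, uniformly drawn mini-batches of any fixed size.

**Corollary 1.** *(a) For logistic regression, $\ell_i(\xi)=\log(1+e^{-y_i\langle x_i,\xi\rangle})$, the splitting chain with $\delta=\delta_0K^{-1/3}$ has mean squared error $\mathcal O(K^{-2/3})$.*

*(b) For the Gaussian location model, $\ell_i(\xi)=|\xi-x_i|^2/2$, suppose that $m=r$ and that the sample covariance of the data is diagonal. Then $\delta=\delta_0K^{-1/5}$ gives mean squared error $\mathcal O(K^{-4/5})$.*

## 6 Conclusion

The long-run validity of the stochastic gradient thermostat depends on its integrator. The Euler chain diverges. The splitting chain is stable and accurate, and mixes at a log-normal rate.

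Two directions remain. We have not tracked how the constants depend on the dimension. Also, our proof does not cover full-matrix friction or other orderings of the splitting, such as that of Leimkuhler and Shang (2016).

## A Appendix

### A.1 Technical Lemmas

Constants are independent of $\delta$ unless stated otherwise. Except in the proof of Theorem 4, $\delta$ is sufficiently small. We repeatedly use the fact that each $\gamma_k^j$ falls by at most $\delta$ per step.

Let $a=a(x)=e^{-\delta x/2}$ and $b=24m+48$. Define

$$
u(x)=1+\frac{(a^4-1)_+}{\delta}+(\delta a)^b,\qquad v(x)=\frac{(1-a^2)_+}{\delta}.
$$

Then $u$ is decreasing, $v$ is nondecreasing, and elementary estimates give

$$
\begin{aligned}
&\max(a^4,1+2x_-)\le u(x),\qquad u(x)+v(x)\le C(1+|x|)\max(1,a)^b,\\
&u(x-1)\le Cu(x),\qquad u(x+s)\ge c\,u(x)\ \text{ for }0\le s\le\min(x_-/2,1/\delta),\\
&u(x)\le2\ \text{ and }\ v(x)\ge\tfrac12\min(x,1/\delta)\ \text{ for }x\ge0 .
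\end{aligned} \tag{4}
$$

Write $u_k^j=u(\gamma_k^j)$, $v_k^j=v(\gamma_k^j)$, $U_k=\max_ju_k^j$ and $A_k=A(W_k)$. Let $p=m+2$, and set

$$
y_k=\delta\sum_ju_k^j(1+|\rho_k^j|^2)+|\zeta_k|^4,\qquad L_k=\sum_{s=1}^p(p+1-s)y_{k-s}.
$$

The first lemma bounds the energy injected by negative friction.

**Lemma 1.** *For $k\ge p$, we have $\sum_j(1-1/a_k^j)_+|\rho_{k+1}^j|^2\le C\sum_{i=k-p}^ky_i$.*

For constants $\kappa,\kappa',\kappa''\ge1$, let $\phi(x)=\int_0^x(v/4-\kappa u)$, which is convex, and let $\Phi(x)=\int_{\min(x,0)}^0u$. For $k\ge p$, our corrected energy and Lyapunov function are

$$
H_k=V(\xi_k)+\frac{1-\nu\delta^2}2|\rho_k|^2+\sum_jr_j\phi(\gamma_{k-1}^j),\qquad
\Gamma_k=H_k+\kappa'L_k+\sum_j\Phi(\gamma_k^j)+\kappa''.
$$

The next two lemmas concern a window of $n=\lfloor1/\delta\rfloor$ steps starting at any index $k\ge p$. We relabel that index as $0$ and condition on the history up to it. Put $U=U_0$, and define the dissipation

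$$
G=\frac{L_0}p+\delta\sum_{k=0}^{n-1}\Big(|\rho_k|^2+\frac14\sum_jv_k^j\Big)+\sum_j\big(\Phi(\gamma_0^j)-\Phi(\gamma_n^j)\big)_+ .
$$

**Lemma 2.** *The constants $\kappa,\kappa',\kappa''$ can be chosen so that $S(W_k)+U_k\le C\Gamma_k$ and*

$$
\Gamma_n\le\Gamma_0+C_0U+Z-G,\qquad\max_{0\le k\le n}\Gamma_k\le\Gamma_0+C_0U+Z.
$$

*Here $C_0\ge1$ is a constant, and $Z\ge0$ satisfies $\|Z\|_l\le Cl^2$ for all $l\ge1$.*

**Lemma 3.** *For each $\Lambda\ge1$ there are $C_\Lambda,R_\Lambda,\delta_\Lambda>0$ such that the following hold for $\delta\le\delta_\Lambda$.*

*(a) $\mathbb P(G\le\Lambda U)\le C_\Lambda U^{-c}$.*

*(b) If $U\le\Lambda$ and $\Gamma_0>R_\Lambda$, then $\mathbb P(G\le\Lambda)\le1/2$.*

A set is *small* for a kernel $\mathsf P$ if, for some $t$, the measures $\mathsf P^t(w,\cdot)$ with $w$ in the set dominate a common nonzero measure.

**Lemma 4.** *Let $\mathsf P$ be a Markov kernel on a Euclidean space, and let $S\ge1$ have small sublevel sets. Suppose that $\|S(W_k)\|_l\le e^{Cl}\{1+S(W_0)^N/(1+k)\}$ for all $W_0$, $k\ge0$ and $l\ge2$. Then $\mathsf P$ has a unique invariant distribution $\mu$. It satisfies $\mu(S>x)\le Ce^{-c\log^2x}$ for $x\ge1$, and $\|\mathsf P^k(w,\cdot)-\mu\|_{TV}\le Ce^{-c\log^2k}$ for $k\ge CS(w)^N$.*

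Finally, write the generator of (1) as $\mathcal A=\mathcal A_1+\mathcal A_2+\mathcal A_3$, where

$$
\mathcal A_1=\rho\cdot\nabla_\xi+\sum_j\Big(\frac{|\rho^j|^2}{r_j}-1\Big)\partial_{\gamma^j},\quad
\mathcal A_2=-\sum_j\gamma^j\rho^j\cdot\nabla_{\rho^j},\quad
\mathcal A_3=-\nabla V\cdot\nabla_\rho+D\Delta_\rho .
$$

**Lemma 5.** *Under Assumption 1, for every $f\in\mathscr C^\infty_{poly}(\mathbb R^{2r+m})$ the equation $\mathcal A\psi=f-\pi_W(f)$ has a solution $\psi\in\mathscr C^\infty_{poly}$.*

### A.2 Proof of Lemma 1

Equation (2) can be written as

$$
\rho_{k+1}^j/a_k^j-a_k^j\rho_k^j=-\delta g_k^j+\zeta_k^j. \tag{5}
$$

Subtract two consecutive instances and use $|g_k-g_{k-1}|\le\nu\delta|\rho_k|$. This gives

$$
|\rho_{k+1}^j|\le\Big((a_k^j)^2+\frac{a_k^j}{a_{k-1}^j}\Big)|\rho_k^j|+a_k^ja_{k-1}^j|\rho_{k-1}^j|+a_k^j\big(\nu\delta^2|\rho_k|+|\zeta_k|+|\zeta_{k-1}|\big). \tag{6}
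$$

Suppose $a_k^j>1$, and let $\theta=1-1/a_k^j$. We have $a_k^j/a_{k-1}^j\le2$ and $\theta(a_k^j)^4\le\delta u_k^j$. Both $a_k^j$ and $a_{k-1}^j$ are at most $a(\gamma_{k-1}^j-\delta)$, so (4) gives $\theta(a_k^ja_{k-1}^j)^2\le C\delta u_{k-1}^j$. Also $\theta(a_k^j)^2|\zeta|^2\le\delta u_k^j+|\zeta|^4$ for any vector $\zeta$. Squaring (6), we conclude that the sum in the lemma is at most

$$
C(y_k+y_{k-1})+CA_k^2\delta^4|\rho_k|^2 .
$$

If $A_k\le\delta^{-3/2}$, the last term is at most $Cy_k$, and we are done.

Otherwise we bound $|\rho_k|$ directly. The point is that a large momentum can pass from block to block, but it shuts down each block that it visits. Let $A=A_{k-p}$, so that $A_i\le CA$ for $k-p\le i\le k$. Put

$$
Q=A^2\delta^{-1}\Big(1+\sum_{i=k-p}^{k-1}|\zeta_i|\Big),\qquad P_i=\max_j|\rho_i^j|.
$$

By (3), $a_i^j=a_{i-1}^j\exp\{\delta^2/2-\delta^2|\rho_i^j|^2/(2r_j)\}$, and hence

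$$
a_i^j|\rho_i^j|\le Ca_{i-1}^j/\delta . \tag{7}
$$

Inserting (7) into (6) gives

$$
|\rho_{i+1}^j|\le CQ+Ca_i^jP_i,\qquad k-m\le i\le k-1. \tag{8}
$$

Among the $m+1$ indices $k-m,\dots,k$ there are $s<t$ such that $P_s$ and $P_t$ are attained by the same block $j$. Iterating (8) yields $P_{t-1}\le CA^m(Q+P_s)$. By (7), $a_{t-1}^jP_s\le Ca_s^j|\rho_s^j|\le CQ$. Therefore (8) gives $P_t\le CA^{m+1}Q$, and then $P_k\le CA^{2m+1}Q$. It follows that

$$
A_k^2\delta^4|\rho_k|^2\le C\delta^2A^{4m+8}\Big(1+\sum_{i=k-p}^{k-1}|\zeta_i|^2\Big)\le C\delta A^{8m+16}+C\sum_{i=k-p}^{k-1}|\zeta_i|^4 .
$$

Since $A\ge c\delta^{-3/2}$, we have $A\le C(\delta A)^3$. Thus $\delta A^{8m+16}\le C\delta(\delta A)^b\le Cy_{k-p}$. ∎

### A.3 Proof of Lemma 2

For one block, abbreviate $\rho=\rho_k^j$, $\rho'=\rho_{k+1}^j$, $a=a_k^j$ and $\zeta=\zeta_k^j$. By (5),

$$
\begin{aligned}
T^j&:=\delta\langle g_k^j,\rho'\rangle+\tfrac12(|\rho'|^2-|\rho|^2)\\
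&=\tfrac12(a^2-1)|\rho|^2+(1-1/a)|\rho'|^2-\tfrac12|\rho'-a\rho|^2+\langle\zeta,\rho'\rangle\\
&\le\tfrac12(a^2-1)|\rho|^2+(1-1/a)_+|\rho'|^2+a\langle\zeta,\rho\rangle+\tfrac12|\zeta|^2 .
\end{aligned}
$$

The Taylor remainder of $V$ is at most $\nu\delta^2|\rho_{k+1}|^2/2$, and the correction in $H_{k+1}$ cancels it. Because the friction in $H_k$ is delayed by one step, convexity of $\phi$ gives

$$
H_{k+1}-H_k\le\sum_j\big\{T^j+\delta\phi'(\gamma_k^j)(|\rho_k^j|^2-r_j)\big\}+\tfrac12\nu\delta^2|\rho_k|^2 .
$$

Now use $a^2-1\le\delta(u-v)$ and Lemma 1. For a constant $C_1$ that does not depend on $\kappa$,

$$
H_{k+1}-H_k\le\sum_j\Big\{-\frac\delta4v_k^j-\kappa\delta u_k^j(|\rho_k^j|^2-r_j)+a_k^j\langle\zeta_k^j,\rho_k^j\rangle\Big\}+|\zeta_k|^2+C_1\sum_{i=k-p}^ky_i .
$$

We have $L_{k+1}-L_k=py_k-\sum_{s=1}^py_{k-s}$. Choose $\kappa'=C_1+1$ and $\kappa=C_1+p\kappa'+2$. Then the increment of $H_k+\kappa'L_k$ is at most

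$$
-\frac{L_k}p-\delta\Big(|\rho_k|^2+\frac14\sum_jv_k^j\Big)+C\delta U_k+J_k+C(|\zeta_k|^2+|\zeta_k|^4),
$$

where $J_k=\sum_j\{a_k^j\langle\zeta_k^j,\rho_k^j\rangle-\delta u_k^j|\rho_k^j|^2\}$.

Within the window, $\gamma_k^j\ge\gamma_0^j-1$. Hence $U_k\le CU$ and $\Phi(\gamma_k^j)-\Phi(\gamma_0^j)\le CU$. Summing the increments proves both window inequalities, with

$$
Z=\max_{0\le t\le n}\sum_{k<t}J_k+C\sum_{k<n}(|\zeta_k|^2+|\zeta_k|^4).
$$

The vector $\zeta_k$ is conditionally sub-Gaussian with variance proxy $C\delta$, and $a^2\le u$. So $\exp(c\sum_{k<t}J_k)$ is a supermartingale for small $c$, and the maximum in $Z$ has an exponential tail. Minkowski's inequality bounds the $L^l$ norm of the other term by $Cl^2$.

Finally, (4) gives $\phi'\le-1$ on the negative axis. For small $\delta$ it also gives $\phi'\ge1$ on $[16\kappa+8,\infty)$, and $\phi'\ge-2\kappa$ in between. Thus $\phi(x)\ge|x|-C$. Moreover, $a\le u\le C(1+\Phi)$ by (4), and $|\gamma_k^j|\le|\gamma_{k-1}^j|+|\rho_k|^2+1$. Since $V(\xi)\ge|\xi|-C$, a large $\kappa''$ gives $S(W_k)+U_k\le C\Gamma_k$. ∎

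### A.4 Proof of Lemma 3

Constants in this proof may depend on $\Lambda$.

**(a)** Let block $j$ attain $U$, and put $M=-\gamma_0^j$, $a=a_0^j$ and $E=\{G\le\Lambda U\}$. By (4), there is a constant $s\ge1$ such that $\Phi(-M)-\Phi(-M+s)>\Lambda U$ whenever $M\ge2s$ and $\delta\le1/s$. If $M<2s$, then $U\le C$ and there is nothing to prove. Otherwise $\gamma_n^j\le\gamma_0^j+s$ on $E$. By (3), on $E$ we therefore have

$$
\delta\sum_{k=1}^n|\rho_k^j|^2\le C,\qquad\max_{k\le n}|a_k^j/a-1|\le C\delta\le\tfrac12,\qquad\delta\sum_{k<n}|\rho_k|^2\le\Lambda U. \tag{9}
$$

*Case 1: $a\ge\delta^{-3/4}$.* On $E$, at least half of the indices $0\le k<n$ satisfy $|\rho_{k+1}^j|\le C$ and $a_k^j\ge a/2$. By the Gaussian term in (2), each of these events has probability at most $C/(a\sqrt\delta)\le Ca^{-1/3}$. Markov's inequality gives $\mathbb P(E)\le Ca^{-1/3}$. This suffices because $U\le3a^b$.

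*Case 2: $a<\delta^{-3/4}$.* Let $\tau=\delta/(1-a^{-2})$, so that $1/M\le\tau\le\delta+1/M$. In this case

$$
U\le2(a^4-1)/\delta\le4a^4/\tau.
$$

If $\delta M\le1$, this gives $\tau\le C/U$. If $\delta M>1$, then $\tau\le2\delta$ and $U\le2\delta^{-4}$. In either event $\tau\le CU^{-1/4}$.

For deterministic indices $i\le n/3$ and $2n/3\le i'\le n$, consider

$$
X=a_i^j\rho_i^j+\sum_{k=i}^{i'-1}a^{-2(k-i)}\big(\sqrt{2D\delta}\,\eta_k^j-\delta g_i^j\big).
$$

Given $\mathcal F_i$, this vector is Gaussian with variance at least $c\tau$ in each coordinate. Hence $\mathbb P(|X|\le\tau^{3/4})\le C\tau^{1/4}$.

Multiply (5) by $a^{-2(k-i)}$ and sum over $i\le k<i'$. For $i<k<i'$ the coefficient of $\rho_k^j$ is $a^{-2(k-1-i)}(1/a_{k-1}^j-a^{-2}a_k^j)$, and by (9) the bracket is at most $C\delta$ in absolute value on $E$. Thus, on $E$,

$$
|X|\le C\delta\sum_{k=i+1}^na^{-2(k-1-i)}|\rho_k^j|+Ce^{-M/4}|\rho_{i'}^j|+\delta\sum_{k=i}^{n-1}a^{-2(k-i)}\big(|e_k|+|g_k-g_i|\big).
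$$

We bound the expectation of each term on $E$. By (9), $\sum_{k=1}^n\mathbb E[|\rho_k^j|;E]\le Cn$. Averaging over $i$, we can choose $i$ so that the first term contributes at most $C\tau$. Averaging over $i'$ and using $e^{-M/4}\le4\tau$ does the same for the second. The noise $e_k$ also contributes at most $C\tau$. Lastly, (9) gives $|g_k-g_i|\le\nu\sqrt{(k-i)\delta\Lambda U}$, so the remaining term is at most

$$
C\sqrt U\delta^{3/2}\sum_{t\ge1}a^{-2t}\sqrt t\le C\sqrt Ua^{-2}\tau^{3/2}\le C\tau .
$$

Therefore $\mathbb E[|X|;E]\le C\tau$. Splitting according to whether $|X|\le\tau^{3/4}$, we obtain $\mathbb P(E)\le C\tau^{1/4}\le CU^{-1/16}$.

**(b)** By Doob's inequality, $\max_{t\le n}|\sum_{k<t}\zeta_k|\le C$ with probability at least $1/2$. It suffices to show that this event, together with $G\le\Lambda$ and $U\le\Lambda$, forces $\Gamma_0\le C$.

The bound on $G$ gives $L_0\le C$, $\delta\sum_{k<n}|\rho_k|^2\le\Lambda$ and $v(\gamma_0^j-1)\le8\Lambda$. For small $\delta$, (4) then bounds $\gamma_0^j$ from above, while $U\le\Lambda$ bounds it from below. Consequently $|\gamma_k|\le C$, $|a_k^j-1|\le C\delta$ and $|g_k-g_0|\le C$ for $k<n$. Summing (5) yields

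$$
|\rho_k-\rho_0+k\delta g_0|\le C,\qquad k<n.
$$

There are indices $k_1\le n/3$ and $2n/3\le k_2<n$ at which $|\rho_k|\le C$. Comparing them bounds $|g_0|$, and then $|\rho_0|$. Assumption 1(c) now bounds $|\xi_0|$, and (3) bounds $|\gamma_{-1}|$. Every term of $\Gamma_0$ is therefore bounded. ∎

### A.5 Proof of Theorem 1

By Lemma 3(a), there is a constant $U_*$, exceeding $1+\mathbb EZ$ in every window, such that $\mathbb P(G\le6C_0U)\le1/2$ when $U\ge U_*$. Let $R$ be the threshold in Lemma 3(b) for $\Lambda=6C_0U_*$. These two choices of $\Lambda$ fix $\delta_0$.

Consider a window with $\Gamma_0>R$, and put

$$
\bar U=\max(U,U_*),\qquad\Delta=C_0\bar U+Z+1-\min(G,6C_0\bar U).
$$

Lemmas 2 and 3 give

$$
\Gamma_n+1\le\Gamma_0+\Delta,\qquad\mathbb E\Delta\le-\bar U,\qquad\|\Delta\|_l\le C(\bar U+l^2).
$$

Let $R_l=e^{C_2l}$ with $C_2$ large. We claim that

$$
\mathbb E(\Gamma_n+x+1)^l\le(\Gamma_0+x)^l\qquad\text{for }l\ge2,\ x\ge R_l. \tag{10}
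$$

Put $z=\Gamma_0+x$. Since $1+\Delta/z\ge0$, it is enough to prove $\mathbb E(1+\Delta/z)^l\le1$.

If $\bar U\le\sqrt z$, Taylor's formula and Hölder's inequality give

$$
\mathbb E(1+\Delta/z)^l\le1-\frac{l\bar U}z+\frac{l^2\|\Delta\|_l^2}{z^2}\Big(1+\frac{\|\Delta\|_l}z\Big)^{l-2}\le1-\frac{l\bar U}z+\frac{Cl^6\bar U}{z^{3/2}}\le1 .
$$

If $\bar U>\sqrt z$, then $\bar U=U\le Cz$ and $\|\Delta\|_{2l}\le CU$. The event $E=\{G\le6C_0U\}\cup\{Z>U\}$ has probability at most $Cz^{-c}\le1/2$, by Lemma 3(a) and Markov's inequality. Outside $E$ we have $\Delta\le-U$, and hence $(1+\Delta/z)^l\le1-U/z$. On $E$ we use $(1+t)^l-1\le l|t|(1+|t|)^{l-1}$ and Hölder's inequality. The result is

$$
\mathbb E(1+\Delta/z)^l-1\le\frac Uz\Big\{-\frac12+lC^l\,\mathbb P(E)^{1/2}\Big\}\le0
$$

when $C_2$ is large. This proves (10).

Return to the original indices, and let $Y_i=\Gamma_{p+in}$. Iterate (10) with exponent $2l$, and use $(Y_i+R_{2l}+i)^{2l}\ge Y_i^l(1+i)^l$. We obtain

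$$
\mathbb E[Y_i^l;\,Y_0,\dots,Y_{i-1}>R]\le(1+i)^{-l}\,\mathbb E(Y_0+R_{2l})^{2l}.
$$

If $Y_s\le R$, Lemma 2 gives $Y_{s+1}\le C+Z$. The same argument, started at $s+1$, shows that

$$
\mathbb E[Y_i^l;\,Y_s\le R,\ Y_{s+1},\dots,Y_{i-1}>R]\le(i-s)^{-l}e^{Cl^2}.
$$

Summing over $s<i$ yields $\|Y_i\|_l\le e^{Cl}+\|Y_0+R_{2l}\|_{2l}^2/(1+i)$.

By (2)–(4), $Y_0$ and $S(W_0),\dots,S(W_p)$ are bounded by a fixed polynomial in $S(W_0)+\sum_{k<p}|\zeta_k|$. For the other indices, Lemma 2 gives $S(W_k)\le C(Y_i+Z)$ throughout the $i$-th window, where $1+k\delta\le C(1+i)$. The theorem follows. ∎

### A.6 Proof of Lemma 4

For $k\ge S(W_0)^N$ we have $\|S(W_k)\|_l\le2e^{Cl}$. Markov's inequality, with $l$ a small multiple of $\log x$, gives

$$
\mathbb P(S(W_k)>x)\le Ce^{-c\log^2x}. \tag{11}
$$

Choose $R$ so that this bound is at most $1/4$ at $x=R$. Let $t_0$ and $\alpha>0$ be the time and the mass in the minorization on $\{S\le R\}$.

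Couple two chains in rounds. From states $w,w'$, run both for $\lceil\max(S(w),S(w'))^N\rceil$ steps. Then run $t_0$ more steps with maximally coupled endpoints. Given the past, a round succeeds with probability at least $\alpha/2$. By (11), the length of each round after the first has a tail bounded by $Ce^{-c\log^2x}$.

Take $J=\lceil\log^2k\rceil$. The probability that $J$ rounds all fail, or that one of rounds $2,\dots,J$ lasts longer than $k/(2J)$, is at most $Ce^{-c\log^2k}$. Hence

$$
\|\mathsf P^k(w,\cdot)-\mathsf P^k(w',\cdot)\|_{TV}\le Ce^{-c\log^2k}\quad\text{if }k\ge C\max(S(w),S(w'))^N. \tag{12}
$$

Integrate over $w'\sim\mathsf P^s(w,\cdot)$. Since $\sup_s\mathbb ES(W_s)<\infty$, the sequence $\mathsf P^k(w,\cdot)$ is Cauchy in total variation. Its limit $\mu$ is invariant, does not depend on $w$, and inherits (11). Integrating (12) over $w'\sim\mu$, and using this tail bound for the excluded $w'$, completes the proof. ∎

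### A.7 Proof of Lemma 5

*Moments.* The function $H=V+|\rho|^2/2+\sum_jr_j(\gamma^j)^2/2$ satisfies $\mathcal AH=Dr-\sum_jr_j\gamma^j\le C(1+H)$. So (1) has a unique, non-explosive solution. Direct computation gives $\mathcal A^*\pi_W=0$, and hence $\pi_W$ is invariant (Ethier and Kurtz 1986, Theorem 4.9.17).

Consider (2)–(3) with $e_k=0$. Divided by $\delta$, the mean and covariance of one increment converge locally uniformly to the coefficients of (1), and its fourth moment tends to zero. The chain therefore converges in law to the diffusion (Stroock and Varadhan 1979, Theorem 11.2.3). Theorem 1 and Fatou's lemma give, with $S(w)=1+|w|$,

$$
\|S(W(t))\|_l\le e^{Cl}\{1+S(W(0))^N/(1+t)\}. \tag{13}
$$

*Small sets.* Let $X_0$ be the drift field of (1). For a coordinate $i$ in block $j$,

$$
[\partial_{\rho_i},X_0]=\partial_{\xi_i}+\frac{2\rho_i}{r_j}\partial_{\gamma^j}-\gamma^j\partial_{\rho_i},\qquad
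[\partial_{\rho_i},[\partial_{\rho_i},X_0]]=\frac2{r_j}\partial_{\gamma^j}.
$$

These fields and the $\partial_{\rho_i}$ span the whole space. Hence $\mathcal A$ is hypoelliptic (Hörmander 1967), and the transition kernel $\mathsf P_1$ of (1) has a jointly continuous density (Ichihara and Kunita 1974). This density is bounded below by a positive constant on some product $O\times O'$ of open balls.

Fix a compact set of initial states and a large integer $T$. Choose a smooth momentum path that vanishes on $[1,T-1]$ and steers $(\xi,\rho)$ to the corresponding coordinates of the center of $O$. It can be bounded uniformly in $T$ and in the initial state. In each block, add a multiple of a mean-zero bump supported in $(1,T-1)$. For large $T$ we can thus make $\int_0^T|\rho^j|^2=r_j\{\gamma^j(T)-\gamma^j(0)+T\}$, which steers $\gamma$ as well.

This path solves (1) with $B$ replaced by a smooth control. By the support theorem (Stroock and Varadhan 1972), $\mathsf P_T(w,O)>0$, and lower semicontinuity makes this uniform on the compact set. So compact sets are small for $\mathsf P_1$.

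*Existence.* Lemma 4 now applies to $\mathsf P_1$. By (13) and the Cauchy–Schwarz inequality, $|\mathsf P_tf(w)-\pi_W(f)|$ is at most $CS(w)^C$ for all $t$, and at most $Ce^{-c\log^2t}$ for $t\ge CS(w)^N$. Thus

$$
\psi=-\int_0^\infty\{\mathsf P_tf-\pi_W(f)\}\,\mathrm dt
$$

has polynomial growth. Integrating the backward equation shows that $\mathcal A\psi=f-\pi_W(f)$ in distributions. By hypoellipticity, $\psi$ is smooth.

*A subelliptic estimate.* To bound derivatives, we need a version of Hörmander's estimate with polynomial constants. Let $\mathcal K=D\Delta_\rho+\mathcal A_1$, and let $\|\cdot\|_{(s)}$ be the norm of $L^2_\rho H^s_{\xi,\gamma}$. We claim that for $h\in C_c^\infty$ supported in $\{|\rho|\le R\}$, with $R\ge1$,

$$
\|h\|_{(s+1/10)}+\|\nabla_\rho h\|_{(s+1/10)}\le CR^2\big(\|\mathcal Kh\|_{(s)}+\|h\|_{(s)}\big). \tag{14}
$$

Take the Fourier transform in $(\xi,\gamma)$, at a frequency $(\theta,\vartheta)$ of norm $\lambda$. Then $\mathcal K$ becomes $D\Delta+\mathrm i\omega$, with $\omega(\rho)=\theta\cdot\rho+\sum_j\vartheta_j(|\rho^j|^2/r_j-1)$. Work in $L^2_\rho$, normalize $\|h\|=1$, and set $Q=1+\|\mathcal Kh\|$. Testing against $h$ gives $\|\nabla h\|\le CQ^{1/2}$, which handles $\lambda\le1$.

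For $\lambda\ge1$, use $|\nabla\omega|\le CR\lambda$ and $|\Delta\omega|\le C\lambda$ on the support. Testing against $\omega h$ and taking imaginary parts gives $\|\omega h\|^2\le Q\|\omega h\|+CR\lambda\|\nabla h\|$. So $\|\omega h\|\le CQ(R\lambda)^{1/2}$. Next,

$$
\|h\nabla\omega\|^2=-\int\omega\,\mathrm{div}(|h|^2\nabla\omega)\le C\lambda\|\omega h\|(1+R\|\nabla h\|)\le C(QR\lambda)^{3/2}.
$$

For $i$ in block $j$ we have $2\vartheta_j/r_j=\int|h|^2\partial_i^2\omega$. Integration by parts gives $|\vartheta|\le C\|h\nabla\omega\|\|\nabla h\|$. Also $|\theta|\le\|h\nabla\omega\|+2R|\vartheta|$. Together these yield $\lambda\le CRQ^{1/2}(QR\lambda)^{3/4}$, that is, $\lambda^{1/5}\le CR^{7/5}Q$. Hence $\lambda^{1/10}(1+\|\nabla h\|)\le CR^2Q$, and Plancherel's theorem proves (14).

*Derivatives.* Fix $w$ and put $R=2+|w|$. Call a quantity *tame* if it is at most $CR^C$. Let $\chi,\chi'$ be translates of fixed cutoff functions, supported in the unit ball about $w$, with $\chi'=1$ near the support of $\chi$.

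The norm $\|\chi\psi\|_{(0)}$ is tame. Testing the Poisson equation against $\chi^2\psi$ shows that $\|\nabla_\rho(\chi\psi)\|_{(0)}$ is tame. Since $\mathcal A-\mathcal K$ involves only first derivatives in $\rho$,

$$
\mathcal K(\chi\psi)=\chi\{f-\pi_W(f)\}+f_0\,\chi'\psi+f_1\cdot\nabla_\rho(\chi'\psi),
$$

where $f_0,f_1$ and each of their derivatives have tame sup norms. Applying (14) repeatedly with nested cutoffs shows that $\|\chi\psi\|_{(s)}$ and $\|\nabla_\rho(\chi\psi)\|_{(s)}$ are tame for every $s$.

The Poisson equation expresses $\Delta_\rho\psi$ through derivatives of order at most one in $\rho$. Differentiate it, and use $\|\nabla_\rho^2h\|_{(0)}\le\|\Delta_\rho h\|_{(0)}$ for compactly supported $h$. Induction on the order in $\rho$ shows that every derivative of $\psi$ has a tame local $L^2$ norm. Sobolev embedding gives $\psi\in\mathscr C^\infty_{poly}$. ∎

### A.8 Proof of Theorem 2

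By Theorem 1 we may assume $K\delta\ge1$. Here $\mathcal O(x)$ denotes a random variable whose $L^2$ norm is at most $Cx$, uniformly in $k$ and $\delta$.

Let $\widetilde W_k$ be obtained from $W_k$ by following the flow of $\mathcal A_1$ for time $-\delta/2$. Its position is $\xi_k-\delta\rho_k/2$. Given $e_k$, the step $\widetilde W_k\mapsto\widetilde W_{k+1}$ composes the exact evolutions of

$$
\mathcal A_1,\quad\mathcal A_2,\quad\mathcal A_3-e_k\cdot\nabla_\rho,\quad\mathcal A_2,\quad\mathcal A_1
$$

for times $\delta/2,\delta/2,\delta,\delta/2,\delta/2$.

Keep $\widetilde W_k$ and $e_k$ fixed, and replace $\delta$ in this composition by $t\in[0,\delta]$. Consider the resulting expectation of a function $\psi\in\mathscr C^\infty_{poly}$. By symmetry, its first two derivatives at $t=0$ are $(\mathcal A-e_k\cdot\nabla_\rho)^i\psi(\widetilde W_k)$ for $i=1,2$. The friction used in the composition lies between $\gamma_{k-1}^j$ and $\gamma_k^j$, where $\gamma_{-1}$ is defined by (3). So the third derivative is bounded by a polynomial in $S(W_k)$, $A_{k-1}$ and $|e_k|$. Averaging over $e_k$ and applying Theorem 1, we get

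$$
\psi(\widetilde W_{k+1})-\psi(\widetilde W_k)=\Big[\delta\mathcal A\psi+\frac{\delta^2}2\mathcal A^2\psi+\frac{\delta^2}2\mathrm{tr}\big(\Sigma(\xi_k)\nabla_\rho^2\psi\big)\Big](\widetilde W_k)+M_k+\mathcal O(\delta^3). \tag{15}
$$

The $M_k$ are martingale differences. Every $L^l$ norm of $\widetilde W_{k+1}-\widetilde W_k$ is of order $\sqrt\delta$, so $M_k=\mathcal O(\sqrt\delta)$. Thus $\bar M=(K\delta)^{-1}\sum_{k<K}M_k$ is centered and is $\mathcal O((K\delta)^{-1/2})$.

First let $f\in\mathscr C^\infty_{poly}$ satisfy $\pi_W(f)=0$. Summing (15) for the solution given by Lemma 5, we obtain

$$
\frac1K\sum_{k<K}f(\widetilde W_k)=-\bar M_f+\mathcal O\Big(\frac1{K\delta}+\delta\Big), \tag{16}
$$

where $\bar M_f$ is the corresponding martingale average.

Now let $\mathcal A\psi=\varphi-\bar\varphi$. Then $\mathcal A^2\psi=\rho\cdot\nabla\varphi$, so the first two terms in (15) add up to $\delta\{\varphi(\xi_k)-\bar\varphi\}+\mathcal O(\delta^3)$. Let $s_1,\dots,s_m$ attain $\varsigma$, and note that $|s_j|\le2\sigma^2$. With $f_j=\Delta_{\rho^j}\psi$, summation gives

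$$
\hat\varphi-\bar\varphi=-\bar M-\frac\delta2\sum_js_j\frac1K\sum_{k<K}f_j(\widetilde W_k)+\mathcal O\Big(\frac1{K\delta}+\varsigma\delta+\delta^2\Big). \tag{17}
$$

Integrate the identity $\mathcal A(\gamma^j\psi)=\gamma^j(\varphi-\bar\varphi)+(|\rho^j|^2/r_j-1)\psi$ against $\pi_W$. Together with Gaussian integration by parts, this gives

$$
\pi_W(f_j)=\pi_W\big((|\rho^j|^2-r_j)\psi\big)=-r_j\,\pi_W\big(\gamma^j(\varphi-\bar\varphi)\big)=0,
$$

because $\gamma$ and $\xi$ are independent under $\pi_W$. So (16) applies to each $f_j$. Substituting it into (17) and taking first and second moments proves the theorem. ∎

### A.9 Proof of Theorem 3

Constants now depend on $\delta$. Since $|e_k|\le C$ with conditional probability at least $1/2$, the conditional density of $\zeta_k$ is bounded below by a positive constant on each bounded set.

*Upper bounds.* By Theorem 1 and Lemma 4, it suffices to show that compact sets are small. For a fixed $t\ge3$, the density of $(\rho_1,\dots,\rho_t)$ is bounded below on bounded sets, uniformly over a compact set of initial states. In each block, decompose $(\rho_1^j,\dots,\rho_{t-1}^j)$ into its sum $s^j$ and its projection $z^j$ onto the sequences with sum zero. Then

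$$
\xi_t^j=\xi_0^j+\delta(s^j+\rho_t^j),\qquad
\gamma_t^j=\gamma_0^j-t\delta+\frac\delta{r_j}\Big(\frac{|s^j|^2}{t-1}+|z^j|^2+|\rho_t^j|^2\Big).
$$

The map $(s^j,|z^j|^2,\rho_t^j)_j\mapsto W_t$ is injective with constant Jacobian. Values of $W_t$ in the unit ball correspond to bounded $s^j,\rho_t^j$ and to $|z^j|^2\in[r_jt-C,r_jt+C]$. Fix $t$ so large that these intervals lie in $[1,\infty)$. Polar coordinates in $z^j$ then show that the density of $W_t$ is uniformly bounded below on the unit ball. The upper bound on $\beta(k)$ follows by integration, using the tail bound in Lemma 4.

*Lower bound.* Start in a compact set of $\mu$-measure at least $1/2$. Let $t$ be large and $\epsilon=e^{-\delta^2t}$. Suppose that $|\rho_1|,\dots,|\rho_k|\le\epsilon$ for some $0\le k\le t$. Then $|\xi_k|\le C$ and $|\gamma_k^j+k\delta|\le C$. Hence $a_k^j$ is comparable to $e^{\delta^2k/2}$, and $a_k^j|\rho_k^j|\le C$.

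By (5), the vector $(\rho_{k+1}^j/a_k^j)_j$ therefore has conditional density at least $c$ on the unit ball. For $k<t$, the event $|\rho_{k+1}|\le\epsilon$ thus has conditional probability at least $c\epsilon^{2r}$. For $k=t$, the event $|\rho_{t+1}^1|\ge a_t^1/2$ has conditional probability at least $c$.

All these events occur together with probability at least $e^{-Ct^2}$, and then $\gamma_{t+1}^1\ge ce^{\delta^2t}-Ct$. By invariance,

$$
\mu(\gamma^1>x)\ge e^{-C\log^2x}\qquad\text{for all large }x.
$$

Choose $R$ with $\mu(\gamma^1\le R)\ge1/2$. If $\gamma_0^1>R+k\delta$, then $\gamma_k^1>R$ surely. Hence $\beta(k)\ge\frac12\mu(\gamma^1>R+k\delta)\ge e^{-C\log^2k}$ for large $k$. ∎

### A.10 Proof of Theorem 4

Fix $\delta>0$ and a ball of initial states, and let $P_k=\max_j|\rho_k^j|$. For large $L$, the event

$$
P_1\ge L,\qquad|\zeta_k|\le2^{k-1}L\ \text{ for all }k\ge1
$$

has probability at least some $\alpha>0$, uniformly on the ball. This follows from the density bound for $\zeta_0$ and a sub-Gaussian union bound for the later $\zeta_k$.

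On this event we show by induction that $P_{k+1}\ge2P_k$. The induction hypothesis gives $P_k\ge2^{k-1}L$ and $|\xi_k|\le CP_k$. The block attaining $P_k$ has $\gamma_k^j\ge\delta P_k^2/r-Ck$. Therefore

$$
P_{k+1}\ge(\delta^2P_k^2/r-Ck)P_k\ge2P_k
$$

once $L$ is large. Since $|\xi_k|+|\xi_{k-1}|\ge\delta P_k$, this proves $\mathbb E\hat\varphi\to\infty$ for $\varphi=|\xi|^2$.

Let $E=\{|W_k|\to\infty\}$. We have shown that $\mathbb P(E\mid\mathcal F_k)\ge\alpha$ whenever $W_k$ lies in the ball. On $E^c$, some ball of integer radius about the origin is visited infinitely often. But Lévy's zero–one law gives $\mathbb P(E\mid\mathcal F_k)\to0$ almost surely on $E^c$. Hence $\mathbb P(E)=1$, which also excludes an invariant probability distribution. ∎

### A.11 Proof of Corollary 1

In both models $V\ge0$, all derivatives of order at least two are bounded, and $|\nabla V(\xi)|\ge\lambda|\xi|-C$. The noise is centered and uniformly bounded, so Hoeffding's lemma gives Assumption 2. In (b), $\Sigma$ is a constant multiple of the sample covariance, so $\varsigma=0$. Both rates now follow from Theorem 2. ∎
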